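\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Derivative-Free Convex Optimization with Limited Branching}
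\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic methods that minimize a convex loss in $n$ dimensions from exact function values. The finite-difference methods used in bandit optimization with unknown delays choose their queries as continuous functions of the observed values, and their guarantees require smoothness. In this paper, we show that no continuous method can drop this requirement. Specifically, for every such method there is a single strongly convex Lipschitz loss on which all of its first $e^{\Omega(n)}$ queries are suboptimal by a constant, even if every value is returned at once. An efficient deterministic method must therefore branch, and we determine how often. For $1$-Lipschitz losses on the unit ball and $\sqrt{(\log n)/n}\lesssim\epsilon\lesssim1$, accuracy $\epsilon$ with polynomially many queries takes $\Theta(n/\epsilon^2)$ sign tests. For $\beta$-strongly convex losses, $1/\epsilon^2$ is replaced by $\min\{1/\epsilon^2,1/(\beta\epsilon)\}$. The main idea is to use a fixed-point theorem to put a kink of the loss at every query, including the queries that depend on these kinks. Furthermore, the matching algorithm can be run under unknown delays without time stamps. To our knowledge, these are the first lower bounds on the topological complexity, in the sense of Smale, of high-dimensional derivative-free convex optimization.
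\end{abstract}

\section{Introduction}
Convex optimization with multi-point bandit feedback models decision problems in which a loss can be evaluated but not differentiated \citep{Agarwal10}. In round $t$, a player picks $k$ points $\x_{t,1},\dots,\x_{t,k}$ in a convex set $\X\subset\R^n$ and learns the values of a convex loss $f_t$ at these points, possibly after a delay. Its goal is to keep the regret
\[
R_T=\frac1k\sum_{t=1}^T\sum_{i=1}^kf_t(\x_{t,i})-\min_{\x\in\X}\sum_{t=1}^Tf_t(\x)
\]
small. The easiest case, in which all losses are equal, is derivative-free convex optimization.

The standard deterministic approach feeds finite differences to a gradient method. It is particularly convenient when feedback arrives without time stamps, because there is no random direction that has to be matched with a returned value \citep{Li19}. Using $k=n+1$ points, \citet{Wan21} obtained in this way a regret of $O(d\log T)$ for strongly convex losses, where $d$ is the maximum delay. This equals their bound for gradient feedback, but it needs one more assumption on the losses, namely smoothness. One may hope to remove it with a better stencil, a difference width that adapts to the data, or a better update rule. Known lower bounds leave room for this hope, since a fixed nonsmooth loss can be minimized deterministically with $\tilde O(n^2)$ values \citep{Protasov96}.

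In this paper, we show that all such repairs fail as long as the queries depend continuously on the observed values. For every deterministic continuous method, some fixed strongly convex loss forces linear regret for exponentially many rounds. The method may be fully adaptive, and no modulus of continuity is assumed. Each ingredient of this statement is needed: polynomially many queries suffice if the loss has a known smoothness constant, if subgradients are available, if the method is randomized, or if it may branch on the observed values.

This makes branching a necessary resource, and we determine how much of it is required. Following \citet{Smale87}, we count only the sign tests of an algorithm, and we let it perform arbitrary continuous operations for free. Let $\Delta(m)$ denote the classical error bound for $m$ subgradient steps. For $m=O(n/\log n)$, we prove that polynomially many values and $\Theta(nm)$ tests give an optimal error of order $\Delta(m)$. In other words, \emph{replacing subgradients by function values costs $\Theta(n)$ tests per subgradient step}, with no logarithmic gap. The lower bound combines semi-discrete optimal transport with Kakutani's theorem. The upper bound is a delayed gradient method, in which the less significant bits of each gradient arrive in later iterations.

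\section{Related Work}
We review three lines of research, and then list the existing ideas that our proofs use.

\subsection{Multi-point Bandit Feedback and Delays}
\citet{Agarwal10} analyzed a randomized two-point gradient estimator and a deterministic $(n+1)$-point estimator, the latter for smooth losses. The randomized estimator does not need smoothness, and gives $O(\sqrt{nT})$ expected regret for Lipschitz losses \citep{Shamir17}. For unknown delays, \citet{Quanrud15} studied gradient feedback, and \citet{Li19} and \citet{Wan21} used the $(n+1)$-point estimator for smooth convex and smooth strongly convex losses, respectively. The dependence on the delays was later improved by \citet{Qiu25} for gradient feedback, and by \citet{Ryabchenko26} for randomized bandit methods with time stamps. These works do not address whether a deterministic finite-difference method can dispense with smoothness.

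\subsection{Optimization with Exact Function Values}
\citet{Protasov96} minimizes a convex function deterministically with $O(n^2\log n\log(1/\epsilon))$ values, and \citet{Lee18} give a randomized method with $\tilde O(n^2)$ values. Recently, \citet{Kerger26} proved a deterministic lower bound of $\Omega(n^2/\log n)$ values, and \citet{Zhang26} proved a randomized lower bound of $\tilde\Omega(n\min\{n,\epsilon^{-2}\})$. These bounds apply to unrestricted algorithms, so they are necessarily polynomial. They also do not bound the number of tests, because a continuous operation can use any number of values. \citet{Kornowski26} shows an exponential price of determinism for nonconvex problems. For convex losses, determinism alone has no such price.

\subsection{Topological Complexity}
\citet{Smale87} proposed the number of branching nodes of a computation tree as a measure of complexity, and proved a lower bound for approximating the roots of a polynomial, which \citet{Vassiliev88} strengthened. \citet{Novak96} studied this measure for finding a zero of a univariate function from its values, and \citet{Hertling96} studied trees with arbitrary continuous operations. Adaptive continuous operations can be very powerful. For example, $O(\log n)$ adaptive continuous measurements locate a vector of $\R^n$ to any precision \citep{Krieg24}.

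\subsection{Techniques}
Building a maximum of affine functions along orthogonal directions is the resisting-oracle method of \citet{Nemirovski83}. Keeping a large set of possible slopes for each affine piece is also the approach of \citet{Kerger26}. For a fixed set of points, cells of prescribed measure come from the variational method of \citet{Aurenhammer98}. Our lower bound adds a fixed-point argument that treats a whole subtree of adaptive queries at once. In the upper bound, determining one partial derivative at a time is related to lexicographic differentiation \citep{Nesterov05}, and rounding many numbers with one common shift appears in \citet{Hoza18}. Our outer loop follows the delayed leader-following update of \citet{Qiu25}, with the weights of \citet{Lacoste12}.

\section{Main Results}
We begin with the model and the lower bound. We then give a matching algorithm, and finally run it under unknown delays.

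\subsection{Lower Bound on Branching}
Throughout, $\|\cdot\|$ is the Euclidean norm and $[m]=\{1,\dots,m\}$.
\begin{assum}\label{as:set}
The decision set is $\X=\{\x\in\R^n:\|\x\|\le R\}$.
\end{assum}
\begin{assum}\label{as:loss}
The loss $f:\X\to\R$ is $L$-Lipschitz and $\beta$-strongly convex, i.e., $f(\x)-\frac\beta2\|\x\|^2$ is convex, where $0\le\beta\le L/(2R)$. Moreover, $|f(\zero)|\le LR$.
\end{assum}
We write $\F$ for this class of losses. The case $\beta=0$ covers general convex losses. The bound on $f(\zero)$ makes $\F$ compact in the uniform norm, and our algorithms do not use it. We also define
\[
\Delta(m)=\min\left\{\frac{LR}{\sqrt m},\ \frac{L^2}{\beta m}\right\},
\]
where the second term is $+\infty$ if $\beta=0$.

\begin{defn}\label{def:program}
A \emph{program} is a finite rooted tree whose inner nodes are query nodes, with one child, and test nodes, with two children. A run on $f\in\F$ starts at the root and keeps the \emph{history} $\h$, which is the list of values observed so far.
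\begin{itemize}
\item At a query node $v$, it computes a point $\pi_v(\h)\in\X$ and appends $f(\pi_v(\h))$ to $\h$.
\item At a test node $v$, it computes a number $\phi_v(\h)$. It moves to the first child if $\phi_v(\h)\ge0$, and to the second child otherwise.
\end{itemize}
Let $N_v$ be the number of query nodes strictly above $v$, and let $H_v\subseteq\R^{N_v}$ be the set of histories with which some $f\in\F$ reaches $v$. The only requirement on $\pi_v$ and $\phi_v$ is that they are continuous on $H_v$. Every root-to-leaf path contains a query. The numbers of \emph{queries} and \emph{tests} are the maxima over these paths, and a program without tests is \emph{branch-free}. The \emph{error} on $f$ is the smallest observed value minus $\min_\X f$.
\end{defn}
This model contains computation trees over the reals, including divisions that are guarded by a test. A subroutine with a continuous result, such as a maximum or a projection, is free even if its usual implementation branches. An output point is treated as a last query.

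\begin{thm}\label{thm:lower}
Let $m,N$ be positive integers with $m\ln(eN)\le n/10^4$. Under Assumptions \ref{as:set} and \ref{as:loss}, for every program with at most $N$ queries and fewer than $e^{nm/100}$ leaves, there is a loss $f\in\F$ on which every query $\x$ satisfies
\[
f(\x)-\min_{\X}f\ge10^{-5}\Delta(m).
\]
In particular, this holds for every program with at most $N$ queries and $nm/100$ tests.
\end{thm}

Call a deterministic player \emph{continuous} if, for each fixed pattern of arrivals, its queries are continuous functions of the values it has received. With a fixed loss and fixed delays, $T$ rounds of such a player form a branch-free program with $kT$ queries. Since $\Delta(1)=LR$, the case $m=1$ gives the following result.

\begin{cor}\label{cor:cont}
Consider a continuous player with $k$ queries per round, any delay sequence, and any $T$ with $ekT\le e^{n/10^4}$. There is a loss $f\in\F$ such that $f_1=\dots=f_T=f$ yields
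\[
R_T\ge10^{-5}LRT.
\]
\end{cor}
The $(n+1)$-point algorithms of \citet{Agarwal10}, \citet{Li19} and \citet{Wan21} are continuous players. They remain so if one adds momentum, or adapts the step size, the stencil and the difference width by any continuous rules. Hence none of these changes removes their smoothness assumption. The form $e^{\Omega(n)}$ of the bound is optimal, because querying a net of $e^{O(n)}$ points is branch-free and reaches any fixed relative accuracy. A short random seed does not help either. By concatenating the runs for all $2^\rho$ values of a $\rho$-bit seed, we see that one loss defeats every seed of a branch-free method unless $\rho+\ln(eN)=\Omega(n)$.

\subsection{Algorithm with Optimal Branching}
Fix $m$, and define
\[
\mu=\max\left\{\beta,\frac{L}{R\sqrt m}\right\},\qquad F(\x)=f(\x)+\frac{\mu-\beta}{2}\|\x\|^2,\qquad G=2L.
\]
Then $\mu R\le L$ and $\Delta(m)=L^2/(\mu m)$. The function $F$ is $\mu$-strongly convex and $G$-Lipschitz, and its values can be computed from those of $f$.

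Finite differences at a prescribed point need not reveal a subgradient. We therefore move to ever smaller balls, on which all subgradients are nearly equal. A \emph{record} $(B,\g,E)$ consists of a closed ball $B$ in the interior of $\X$, a vector $\g$, and a number $E\in(0,G]$. It is \emph{valid} if $\|\va-\g\|\le E$ for all $\z\in B$ and $\va\in\partial F(\z)$. Every record $(B,\zero,G)$ is valid.

Let $\tau=E/(4\sqrt n)$, and let the current ball have center $\vc$ and radius $r$. A \emph{probe} of coordinate $i$ at level $\theta$ queries the points $\vc^\pm=\vc\pm\frac r2\e_i$ and computes
\begin{equation}\label{eq:probe}
\xi=\frac2\tau\left(\frac{F(\vc^+)-F(\vc^-)}{r}-\theta\right).
\end{equation}
Its outcome is either \emph{up} or \emph{down}, and the current ball is replaced by the ball of radius $\tau r/(4G)$ around $\vc^+$ or $\vc^-$, respectively. The outcome up is \emph{admissible} if $\xi\ge0$, and the outcome down is admissible if $\xi\le1$. Algorithm \ref{alg:refine} uses probes to halve $E$.

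\begin{algorithm}[t]
\caption{Refine$(B,\g,E)$}
\label{alg:refine}
\begin{algorithmic}[1]
\STATE Set $\tau=E/(4\sqrt n)$
\FOR{$i=1,\dots,n$}
\STATE Probe coordinate $i$ at level $g_i+l\tau$ with $l=0$
\STATE After up, continue with $l=1,2,\dots$ until the first down. After down, continue with $l=-1,-2,\dots$ until the first up
\STATE Let $l_i$ be the integer such that $l_i$ gave up and $l_i+1$ gave down
\ENDFOR
\STATE Return the current ball, the vector $\g+\tau(l_1,\dots,l_n)$, and $E/2$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:refine}
If the input record is valid and all outcomes are admissible, Algorithm \ref{alg:refine} stops after at most $7n$ probes, and returns a valid record whose ball lies in $B$.
\end{lem}

Computing each gradient to high accuracy before using it would cost $O(n\log m)$ tests per step. We remove the logarithm with two changes. First, a gradient is used after one refinement, and is corrected during the next iterations. Up to $J=\lceil\log_2(2m)\rceil$ refinements then run side by side.

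Second, these refinements share their tests. Let $b=\lceil\log_2(J+1)\rceil$ and $K=J(2^b-1)$, so that $K<4^b$ and $K\le2J^2$. A \emph{joint step} advances every running refinement by $b$ probes, or to its end, as follows.
\begin{enumerate}
\item For each refinement, list the at most $2^b-1$ probes that could be among its next $b$ probes. Pad the list to length $K$ with dummy probes that query $\zero$ twice and have $\xi=0$. Make the $2K$ queries, and compute $\xi_1,\dots,\xi_K$.
\item For $l\in[4^b]$, let $\omega_l=(l-\frac12)4^{-b}$ and $\psi_l=\min_{i}|\xi_i-\omega_l|-\frac12 4^{-b}$. Since $K<4^b$, some $\psi_l$ is nonnegative. Find such an $l$ by bisection, using $2b$ tests of the form $\max_{l\in S}\psi_l\ge0$.
\item Give probe $i$ the outcome up if $\xi_i>\omega_l$, and down otherwise. Advance each refinement according to these outcomes.
\end{enumerate}
All outcomes are admissible because $\omega_l\in(0,1)$. The third step needs no test, since every $\xi_i$ is bounded away from $\omega_l$. Algorithm \ref{alg:main} gives the whole procedure, which we call follow the leader with refined gradients (FTL-RG).

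\begin{algorithm}[t]
\caption{FTL-RG}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Set $\delta=R/(2m)$, $\X_\delta=\{\x:\|\x\|\le R-\delta\}$ and $\x_1=\zero$
\FOR{$t=1,\dots,m$}
\STATE Create the record $(B_t,\g_t,E_t)$ with $B_t=\{\x:\|\x-\x_t\|\le\delta/2\}$, $\g_t=\zero$ and $E_t=G$
\STATE Apply Refine once to each record $s$ with $t-J<s\le t$, using $\lceil7n/b\rceil$ joint steps
\STATE $\x_{t+1}=\argmin_{\x\in\X_\delta}\sum_{s=1}^ts\left(\g_s^\top\x+\frac\mu2\|\x-\x_s\|^2\right)$
\ENDFOR
\STATE Query $\bar\x=\frac{2}{m(m+1)}\sum_{t=1}^mt\x_t$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $1\le m\le2^n$. Under Assumptions \ref{as:set} and \ref{as:loss}, Algorithm \ref{alg:main} is a program with at most $16nm$ tests and $29nm\lceil\log_2(2m)\rceil^2$ queries, and it ensures
\[
f(\bar\x)-\min_\X f\le53\Delta(m).
\]
\end{thm}
Theorems \ref{thm:lower} and \ref{thm:upper} determine the amount of branching up to a constant factor.

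\begin{cor}\label{cor:tight}
Let $\kappa=\min\{L^2R^2/\epsilon^2,\,L^2/(\beta\epsilon)\}$. There is a universal constant $C$ such that the following holds whenever $\kappa\ge C$ and $Cn\kappa\ln^2\kappa\le N\le e^{n/\kappa}$. Among the programs with at most $N$ queries and error at most $\epsilon$ on all of $\F$, the smallest number of tests is $\Theta(n\kappa)$, and the smallest number of leaves is $e^{\Theta(n\kappa)}$.
\end{cor}
Thus, raising the query budget from nearly $n\kappa$ to $e^{n/\kappa}$ saves at most a constant fraction of the tests. For $L=R=1$ and $\beta=0$, the tree needs $e^{\Theta(n/\epsilon^2)}$ leaves, although an $\epsilon$-net of $\X$ has only $(3/\epsilon)^n$ points. The lower bound therefore cannot come from counting the possible outputs.

With polynomially many queries, Corollary \ref{cor:tight} covers $\kappa$ up to order $n/\log n$. For larger $\kappa$, Theorem \ref{thm:lower} still gives $\Omega(n^2/\log n)$ tests. The next result shows that this is tight up to logarithmic factors.

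\begin{prop}\label{prop:cut}
For $0<\epsilon\le LR/2$, some program with $O(n^2\log^2(LR/\epsilon))$ queries and tests has error at most $\epsilon$ on all of $\F$.
\end{prop}

\subsection{Algorithm for Unknown Delays}
We return to the protocol of \citet{Wan21}, with a fixed loss $f$ and one query per round. The value requested in round $t$ arrives at the end of round $t+d_t-1$, without a time stamp. The player knows neither the delays $d_t\ge1$ nor $d=\max_td_t$.

\begin{thm}\label{thm:delay}
For every program with $N$ queries, there is a player that completes its run within $dN$ rounds. For each fixed delay sequence, this player is the same program with some queries repeated, and so it has the same number of tests.
\end{thm}
In particular, a player with $16nm$ tests can lose at most $53\Delta(m)$ per round against the optimum after the first $\tilde O(dnm)$ rounds. By Theorem \ref{thm:lower}, no player with this many tests does better by more than a constant factor within $e^{\Omega(n/m)}$ rounds, provided that $m$ is at most a small multiple of $n$.

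\section{Analysis}
This section proves Theorem \ref{thm:lower}. The remaining proofs are in the appendix.

\subsection{Preliminaries}
For a subspace $V\subseteq\R^n$, let $\gamma_V$ be the standard Gaussian measure on $V$, and let $P_V$ be the orthogonal projection onto $V$. We use three classical facts.

First, by \citet{Maurey91}, every closed set $C\subseteq V$ of positive measure satisfies $\int e^{\dist(\w,C)^2/4}d\gamma_V(\w)\le1/\gamma_V(C)$. Hence
\begin{equation}\label{eq:conc}
\gamma_V\{\w:\dist(\w,C)>r\}\le e^{-r^2/4}/\gamma_V(C).
\end{equation}
Second, let $C\subseteq V$ be closed, convex and symmetric about $\zero$, and let $V'$ be a subspace of $V$ of codimension one. Then
\begin{equation}\label{eq:section}
\gamma_{V'}(C\cap V')\ge\gamma_V(C).
\end{equation}
Indeed, the Gaussian measure of the section of $C$ at height $t$ above $V'$ is even in $t$ and log-concave \citep{Prekopa73}. It is therefore largest at $t=0$, and its Gaussian average is $\gamma_V(C)$.

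Third, a set-valued map from a nonempty compact convex subset of $\R^M$ to itself has a fixed point if its graph is closed and its values are nonempty and convex \citep{Kakutani41}.

\subsection{Proof of Theorem \ref{thm:lower}}
We will need to evaluate queries on branches that the run does not take. A \emph{regular program} is a tree as in Definition \ref{def:program} in which every $\pi_v$ is a continuous map from all of $\R^{N_v}$ to $\X$, and every test node selects a child by an arbitrary function on $\R^{N_v}$.

\begin{lem}\label{lem:regular}
If a program has error less than $\epsilon$ on every $f\in\F$, then so does some regular program on the same tree.
\end{lem}
Hence it suffices to prove the theorem for a regular program. The next lemma supplies our answers. In it, $y_i$ is the value assigned to the point $\z_i$, and $C_i$ is the set of slopes in $D$ that can be used at $\z_i$ without contradicting another value. The points are allowed to depend on the values.

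\begin{lem}\label{lem:fixed}
Let $D\subseteq V$ be closed, convex and symmetric with $\gamma_V(D)>1/2$. Let $p>0$ and $Mp\le1/4$, and let $\z_1,\dots,\z_M:\R^M\to V\cap\X$ be continuous. Then there is $\y\in[0,\infty)^M$ such that, with $\z_i=\z_i(\y)$, $\z_0=\zero$ and $y_0=0$, the closed convex sets
\[
C_i=\left\{\va\in D:\ \va^\top\z_i-y_i=\max_{0\le l\le M}\left(\va^\top\z_l-y_l\right)\right\}
\]
satisfy $\gamma_V(C_i)\ge p$ for all $i\in[M]$ and $\gamma_V(D\setminus C_0)\le Mp$.
\end{lem}
We set
\[
Q=e^{n/100},\qquad p=\frac1{4mNQ},\qquad\lambda=\frac1{144m}.
\]
Sets of measure $p$ are large enough that a typical vector is close to all of them.

\begin{lem}\label{lem:good}
Let $\dim V\ge n/2$, and consider at most $N$ closed subsets of $V$, each of $\gamma_V$-measure at least $p$. Call $\w\in V$ \emph{good} if $\sqrt n/2\le\|\w\|\le2\sqrt n$ and $\w$ is within distance $\sqrt n/4$ of each of these sets. Under the condition of Theorem \ref{thm:lower}, the good vectors have measure at least $m/(m+1)$.
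\end{lem}

We construct a run in at most $m$ phases. Phase $j$ starts at a node $v_j$, with a subspace $V_j$ of dimension $n-j+1\ge n/2$ and a closed convex symmetric set $D_j\subseteq V_j$ such that
\begin{equation}\label{eq:inv}
\gamma_{V_j}(D_j)\ge1-\frac{j-1}{2m}>\frac12.
\end{equation}
Each query node $v$ visited in an earlier phase has been given an affine function $\ell_v$, whose slope $\va_v$ satisfies $\|\va_v\|\le3\sqrt n$. Let $g_{j-1}$ be the maximum of these functions, with the empty maximum equal to $-\infty$. Each earlier phase $i$ has also produced a vector $\w_i$ orthogonal to $V_j$, and we write $\vs_{j-1}=\sum_{i<j}\w_i$. Initially, $v_1$ is the root and $D_1=V_1=\R^n$.

\paragraph{Step 1: choosing a subtree.}
Let $\Lambda(v)$ be the number of leaves in the subtree of $v$. Let $U_j$ be the set of nodes $v$ in the subtree of $v_j$ with $\Lambda(v)>\Lambda(v_j)/Q$. It is a tree rooted at $v_j$. Its nodes with no child in $U_j$ have disjoint subtrees, so there are fewer than $Q$ of them. Hence $U_j$ is covered by fewer than $Q$ paths, and it contains $M\le NQ$ query nodes.

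The phase ends when the run halts at a leaf in $U_j$, or enters a node outside $U_j$, which becomes $v_{j+1}$. In the second case, $1\le\Lambda(v_{j+1})\le\Lambda(v_1)/Q^j<Q^{m-j}$, which forces $j<m$. So the run halts in some phase $m'\le m$.

\paragraph{Step 2: choosing the answers.}
Let $\y\in\R^M$ have one coordinate $y_v$ for each query node $v\in U_j$. We define a point $\x_v(\y)$ and an answer $A_v(\y)$ for all these nodes, from the top down and ignoring the tests. The point $\x_v(\y)$ is obtained by applying $\pi_v$ to the history at $v_j$, followed by the answers at the query nodes of $U_j$ above $v$. The answer is
\begin{equation}\label{eq:answer}
A_v(\y)=\frac{L}{6\sqrt n}\max\left\{y_v,\ g_{j-1}(\x_v(\y))\right\}+\frac\beta2\|\x_v(\y)\|^2.
\end{equation}
All these maps are continuous in $\y$. Since $Mp\le1/(4m)$, we can apply Lemma \ref{lem:fixed} to $D_j$ and the maps $\z_v(\y)=P_{V_j}\x_v(\y)$. We fix the resulting $\y$, write $\x_v=\x_v(\y)$, and denote the resulting sets by $C_v$ and $C_0^j$. If $M=0$, we simply take $C_0^j=D_j$.

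Now we let the program run from $v_j$ with the answers \eqref{eq:answer}. Whichever way its tests go, it queries $\x_v$ at each query node $v\in U_j$ that it visits. Let $S_j$ be the set of these visited query nodes, and note that $\sum_j|S_j|\le N$.

\paragraph{Step 3: choosing the slopes.}
For $\w\in V_j$, define
\[
\Phi_{j-1}(\w)=\sum_{v\in S_1\cup\dots\cup S_{j-1}}\exp\left(-\lambda\va_v^\top(\vs_{j-1}+\w)\right).
\]
Since $\|\va_v\|\le3\sqrt n$, the mean of $\Phi_{j-1}$ under $\gamma_{V_j}$ is at most $e^{9n\lambda^2/2}\Phi_{j-1}(\zero)$. By Lemma \ref{lem:good}, applied to the sets $C_v$ with $v\in S_j$, there is therefore a good vector $\w_j$ with
\begin{equation}\label{eq:pot}
\Phi_{j-1}(\w_j)\le\left(1+\frac1m\right)e^{9n\lambda^2/2}\,\Phi_{j-1}(\zero).
\end{equation}
For each $v\in S_j$, we choose $\va_v\in C_v$ with $\|\va_v-\w_j\|\le\sqrt n/4$, and set
\[
\ell_v(\x)=y_v+\va_v^\top(\x-\x_v).
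\]
Then $\|\va_v\|\le3\sqrt n$. Because $\va_v\in V_j$ is orthogonal to $\vs_{j-1}$, we also have
\begin{equation}\label{eq:corr}
\va_v^\top\vs_j=\va_v^\top\w_j\ge\|\w_j\|\left(\|\w_j\|-\frac{\sqrt n}{4}\right)\ge\frac n8.
\end{equation}
Finally, we set
\[
V_{j+1}=V_j\cap\w_j^\perp,\qquad D_{j+1}=C_0^j\cap(-C_0^j)\cap V_{j+1}.
\]
By \eqref{eq:section} and the symmetry of $D_j$, we have $\gamma_{V_{j+1}}(D_{j+1})\ge\gamma_{V_j}(D_j)-2Mp$, which maintains \eqref{eq:inv}.

\paragraph{Step 4: one loss explains all answers.}
Let $g=g_{m'}$ and
\begin{equation}\label{eq:hard}
f(\x)=\frac{L}{6\sqrt n}g(\x)+\frac\beta2\|\x\|^2.
\end{equation}
Both terms are $L/2$-Lipschitz on $\X$, and $f$ is $\beta$-strongly convex. Fix $v\in S_j$, and note that $\va^\top\z_v=\va^\top\x_v$ for all $\va\in V_j$. Comparing with the index $0$ in the definition of $C_v$ gives $\va_v^\top\x_v-y_v\ge0$, that is,
\begin{equation}\label{eq:intercept}
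\ell_v(\x)\le\va_v^\top\x\quad\text{for all }\x.
\end{equation}
For $v'\in S_j$, the relation $\va_{v'}\in C_{v'}$ gives $\va_{v'}^\top\x_v-y_v\le\va_{v'}^\top\x_{v'}-y_{v'}$. This means $\ell_{v'}(\x_v)\le y_v$, with equality for $v'=v$. If $v'$ is visited in a later phase, then $\va_{v'}\in D_{j+1}\subseteq C_0^j$, and \eqref{eq:intercept} for $v'$ gives
\[
\ell_{v'}(\x_v)\le\va_{v'}^\top\x_v\le y_v.
\]
Therefore $g(\x_v)=\max\{y_v,g_{j-1}(\x_v)\}$, and the answer \eqref{eq:answer} equals $f(\x_v)$. By induction along the path, the constructed run is the run on $f$. All its values are nonnegative, since $y_v\ge0$. Together with \eqref{eq:intercept} and the Lipschitz property, this gives $-LR\le f(\zero)\le0$, so $f\in\F$.

\paragraph{Step 5: the minimum is negative.}
From \eqref{eq:pot} and \eqref{eq:corr}, we have
\[
\Phi_j(\zero)\le\left(1+\frac1m\right)e^{9n\lambda^2/2}\,\Phi_{j-1}(\zero)+|S_j|e^{-\lambda n/8}.
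\]
Since $\Phi_0=0$, it follows that $\Phi_{m'}(\zero)\le eN\exp(9mn\lambda^2/2-\lambda n/8)$. Each term of $\Phi_{m'}(\zero)$ obeys the same bound. Thus every visited query node $v$ satisfies
\[
\va_v^\top\vs_{m'}\ge\frac n8-\frac{9mn\lambda}{2}-\frac{\ln(eN)}{\lambda}=\frac n8-\frac n{32}-144m\ln(eN)\ge\frac n{16}.
\]
The vectors $\w_j$ are orthogonal, so $0<\|\vs_{m'}\|\le2\sqrt{nm}$. Let $\vu=-\vs_{m'}/\|\vs_{m'}\|$. By \eqref{eq:intercept}, we have $g(t\vu)\le-t\sqrt n/(32\sqrt m)$ for all $t\ge0$. Taking $t=\min\{R,L/(192\beta\sqrt m)\}$, we obtain
\[
f(t\vu)\le-\frac{Lt}{192\sqrt m}+\frac{\beta t^2}{2}\le-\frac{Lt}{384\sqrt m}\le-10^{-5}\Delta(m).
\]
Since all observed values are nonnegative, the proof is complete.

\subsection{Proof of Lemma \ref{lem:regular}}
We replace the query maps by maps that are continuous everywhere. Suppose that new maps have been chosen for all query nodes strictly above $v$. For $f\in\F$, let $\h_v(f)\in\R^{N_v}$ be the list of values obtained by making these new queries in order, ignoring the tests. The map $\h_v$ is continuous on $\F$, which is compact by the Arzel\`a--Ascoli theorem.

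Once new maps have also been chosen in the subtree of $v$, we define a compact set $W_v\subseteq\h_v(\F)$ of losing histories.
\begin{itemize}
\item For a leaf, $W_v$ consists of the lists $\h_v(f)$, $f\in\F$, whose entries are all at least $\min_\X f+\epsilon$.
\item For a query node with child $c$, $W_v$ is obtained from $W_c$ by deleting the last coordinate.
\item For a test node with children $c_1,c_2$, we set $W_v=W_{c_1}\cap W_{c_2}$.
\end{itemize}

\noindent\emph{Claim.} Let $K\subseteq H_v$ be compact. Suppose that the new maps above $v$ agree with the original maps on the corresponding prefixes of every history in $K$. Then new maps can be chosen in the subtree of $v$ so that $K\cap W_v=\emptyset$.

\medskip
We first observe that if $\h_v(f)\in K$, then the original run on $f$ reaches $v$ with history $\h_v(f)$. This follows by induction along the path to $v$. At a query node, the original and the new points agree. At a test node, the direction depends only on the current prefix of $\h_v(f)\in H_v$, and so it leads toward $v$.

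We now prove the claim by induction on the height of $v$. If $v$ is a leaf, a history in $K\cap W_v$ would give, by the observation, a loss on which the original program has error at least $\epsilon$.

If $v$ is a query node with child $c$, we extend the restriction of $\pi_v$ to $K$ to all of $\R^{N_v}$ by Tietze's theorem, and compose it with the projection onto $\X$. The set
\[
K'=\{\h_c(f):f\in\F,\ \h_v(f)\in K\}
\]
is compact, and it lies in $H_c$ by the observation. By induction, we can ensure $K'\cap W_c=\emptyset$. Since $W_c\subseteq\h_c(\F)$, any history in $K\cap W_v$ would extend to one in $K'\cap W_c$. So $K\cap W_v=\emptyset$.

If $v$ is a test node, the set $K_1=\{\h\in K:\phi_v(\h)\ge0\}$ is a compact subset of $H_{c_1}$. We first choose the maps in the subtree of $c_1$ so that $K_1\cap W_{c_1}=\emptyset$. Then $K_2=K\cap W_{c_1}$ is compact and $\phi_v<0$ on it, so $K_2\subseteq H_{c_2}$. We next choose the maps in the subtree of $c_2$ so that $K_2\cap W_{c_2}=\emptyset$. This says that $K\cap W_v=\emptyset$, and the claim follows.

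We apply the claim at the root, with $K$ consisting of the empty history. At a test node $v$, the regular program moves to a child $c$ with $\h\notin W_c$ if there is one, and to the first child otherwise. On every $f\in\F$, its history then stays outside $W_v$ at each visited node $v$. At the final leaf, this means that the error is less than $\epsilon$.

\subsection{Proof of Lemma \ref{lem:fixed}}
We first hold the points $Z=(\z_1,\dots,\z_M)\in(V\cap\X)^M$ fixed, and consider
\[
\Psi(Z,\y)=\int_D\max_{0\le l\le M}\left(\va^\top\z_l-y_l\right)d\gamma_V(\va)+p\sum_{i=1}^My_i.
\]
This function is jointly continuous, and convex in $\y$. Let $\eta=\max_{0\le l\le M}(-y_l)\ge0$. Since $D$ is symmetric, $\int_D\va\,d\gamma_V(\va)=\zero$, and therefore
\[
\Psi(Z,\y)\ge\left(\gamma_V(D)-Mp\right)\eta+p\sum_{i=1}^M\max\{y_i,0\}.
\]
So $\Psi(Z,\cdot)$ is coercive, and its set of minimizers $Y(Z)$ is nonempty and convex.

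Let $\y\in Y(Z)$. The one-sided derivative of the integrand in the direction $-\e_i$ is $1$ on $C_i$ and $0$ elsewhere. In the direction $(1,\dots,1)$, it is $0$ on $C_0$ and $-1$ elsewhere. These statements remain true when some of the points coincide. By dominated convergence and the optimality of $\y$, we get
\begin{equation}\label{eq:cells}
\gamma_V(C_i)-p\ge0\quad(i\in[M]),\qquad Mp-\gamma_V(D\setminus C_0)\ge0.
\end{equation}
In particular, $\gamma_V(C_0)>\gamma_V(D)/2$, so $C_0$ meets $-C_0$. By convexity, $\zero\in C_0$, which says that $y_i\ge0$ for all $i$. Moreover, $C_i\subseteq\{\va:\va^\top\z_i\ge y_i\}$, so the Gaussian tail bound gives $p\le e^{-y_i^2/(2R^2)}$. Hence $Y(Z)$ lies in the cube $I=[0,R\sqrt{2\ln(1/p)}]^M$, for every $Z$.

Now we let the points move. The set-valued map $\y\mapsto Y(\z_1(\y),\dots,\z_M(\y))$ sends $I$ to nonempty convex subsets of $I$. Its graph is closed, because $\Psi$ and the maps $\z_i$ are continuous. By Kakutani's theorem it has a fixed point, and this point satisfies \eqref{eq:cells}.

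\subsection{Proof of Lemma \ref{lem:good}}
The condition $m\ln(eN)\le n/10^4$ implies $n\ge10^4m$ and $m,N\le e^{n/10^4}$. Under $\gamma_V$, the variable $\|\w\|^2$ has mean in $[n/2,n]$ and variance at most $2n$. By Chebyshev's inequality, it falls outside $[n/4,4n]$ with probability at most $32/n\le1/(4m)$. By \eqref{eq:conc} and a union bound, the distance condition fails with probability at most
\[
\frac{Ne^{-n/64}}{p}\le4mN^2e^{-n/200}\le\frac{16e^{-46n/10^4}}{4m}\le\frac1{4m}.
\]
So the good vectors have measure at least $1-1/(2m)\ge m/(m+1)$.

\section{Conclusion}
We have shown that deterministic methods whose queries depend continuously on function values need exponentially many queries for nonsmooth losses, even when the loss is fixed and strongly convex. This explains why the finite-difference algorithms for unknown delays assume smoothness. We have also shown that the number of tests needed to escape this barrier is $\Theta(n)$ per subgradient step, for up to order $n/\log n$ steps. The results concern exact real arithmetic and the worst case, and we have not optimized the constants. Our algorithms are for a fixed loss. At higher accuracy, a polylogarithmic gap remains between Theorem \ref{thm:lower} and Proposition \ref{prop:cut}.

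\appendix

\section{Proof of Theorem \ref{thm:upper}}
We first check that Algorithm \ref{alg:main} is a program. Call the list of all outcomes so far the \emph{state}. Every query point, radius and level is a function of the state. We claim that the state is locally constant on $H_v$ for every node $v$. Suppose that this holds at the start of a joint step. Then the numbers $\xi_i$ and $\psi_l$ are continuous on the relevant sets of histories, so the $2b$ tests are allowed. After these tests, the node determines $l$, and every history that reaches it satisfies $|\xi_i-\omega_l|\ge\frac124^{-b}$ for all $i$. So the new outcomes are locally constant as well. Hence every query map is continuous on $H_v$.

By Lemma \ref{lem:refine}, the $\lceil7n/b\rceil$ joint steps of an iteration complete all of its refinements. Since $b\le J\le n+1$, the number of tests is
\[
2bm\lceil7n/b\rceil\le2m(7n+b-1)\le16nm.
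\]
The number of queries is $2Km\lceil7n/b\rceil+1\le29nmJ^2$.

To bound the error, let $\z_s$ be the center of the final ball of record $s$, and let $\va_s\in\partial F(\z_s)$. Then $\|\z_s-\x_s\|\le\delta$ and $\|\va_s\|\le G$. For $s<t$, let $\g_{s,t}$ be the value of $\g_s$ that is used to compute $\x_t$. The balls of a record are nested and $2^J\ge m$, so Lemma \ref{lem:refine} gives
\begin{equation}\label{eq:late}
\|\va_s-\g_{s,t}\|\le G2^{-\min\{t-s,J\}}\le G\left(2^{-(t-s)}+\frac1m\right).
\end{equation}
Define
\[
q_s(\x)=\va_s^\top\x+\frac\mu2\|\x-\x_s\|^2,\qquad\x_t^*=\argmin_{\x\in\X_\delta}\sum_{s=1}^tsq_s(\x).
\]
Adding $\frac{t\mu}{2}\|\x-\x_t\|^2$ to the objective that defines $\x_t$, which is zero for $t=1$, gives a function minimized over $\X_\delta$ at $\x_t$. This function differs from $\sum_{s\le t}sq_s$ by a linear function with slope $t\va_t+\sum_{s<t}s(\va_s-\g_{s,t})$. By \eqref{eq:late}, this slope has norm at most $3tG$. Both functions are quadratics with Hessian $\frac{\mu t(t+1)}2I$, and the projection onto $\X_\delta$ is nonexpansive. Hence
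\[
\|\x_t-\x_t^*\|\le\frac{6G}{\mu(t+1)}.
\]
Induction on the number of terms shows that $\sum_{t}tq_t(\x_t^*)\le\sum_{t}tq_t(\vu)$ for all $\vu\in\X_\delta$. Therefore
\begin{equation}\label{eq:btl}
\sum_{t=1}^mt\left(q_t(\x_t)-q_t(\vu)\right)\le\sum_{t=1}^mt\,\va_t^\top(\x_t-\x_t^*)\le\frac{6mG^2}{\mu}.
\end{equation}
Moreover, strong convexity at $\z_t$ gives
\begin{align*}
F(\vu)&\ge F(\z_t)+\va_t^\top(\vu-\z_t)+\frac\mu2\|\vu-\z_t\|^2\\
&\ge F(\x_t)+q_t(\vu)-q_t(\x_t)-2G\delta-2\mu R\delta.
\end{align*}
We have $2\mu R\le G$ and $\min_{\X_\delta}F\le\min_\X F+G\delta$. Combining these facts with \eqref{eq:btl} and Jensen's inequality, we obtain
\[
F(\bar\x)-\min_\X F\le\frac{12G^2}{\mu m}+4G\delta\le52\Delta(m),
\]
where the last step uses $G\delta=LR/m\le\Delta(m)$. Finally, $0\le F-f\le(\mu-\beta)R^2/2\le\Delta(m)/2$, because $\mu>\beta$ implies $\mu R^2=\Delta(m)$. This completes the proof.

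\section{Proof of Lemma \ref{lem:refine}}
Consider one probe. Let $\sigma=(F(\vc^+)-F(\vc^-))/r$ and $r'=\tau r/(4G)$. Since $r'\le r/16$, the new ball lies in the old one. If $\|\z-\vc^+\|\le r'$ and $\va\in\partial F(\z)$, then $\|\va\|\le G$ and
\[
F(\vc^-)\ge F(\z)+\va^\top(\vc^--\z)\ge F(\vc^+)-ra_i-2Gr'.
\]
This gives $a_i\ge\sigma-\tau/2$. In the same way, $a_i\le\sigma+\tau/2$ on the ball around $\vc^-$. By \eqref{eq:probe}, an admissible up thus ensures $a_i\ge\theta-\tau$, and an admissible down ensures $a_i\le\theta+\tau$, for all subgradients on all later balls.

All these subgradients satisfy $|a_i-g_i|\le E$, so each search stops. Any subgradient $\va$ on the final ball satisfies
\[
(l_i-1)\tau\le a_i-g_i\le(l_i+2)\tau\qquad(i\in[n]).
\]
Its distance from the returned vector is therefore at most $2\tau\sqrt n=E/2$. Coordinate $i$ uses $l_i+2$ probes if $l_i\ge0$, and $1-l_i$ probes otherwise. In both cases, this is at most $|a_i-g_i|/\tau+3$. The total is at most $\sqrt nE/\tau+3n=7n$.

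\section{Proof of Corollary \ref{cor:tight}}
For large $C$, the assumptions imply $N\ge e$, and hence $n\ge\kappa\ge C$. For the lower bound, let $m=\lfloor\kappa/(2\cdot10^{10})\rfloor\ge1$. Then $10^{-5}\Delta(m)>\epsilon$ and $m\ln(eN)\le2mn/\kappa\le n/10^4$. By Theorem \ref{thm:lower}, the program has at least $e^{nm/100}$ leaves, and so at least $nm/100$ tests.

For the upper bound, let $m=\lceil53^2\kappa\rceil\le2^n$. Then $53\Delta(m)\le\epsilon$. By Theorem \ref{thm:upper}, Algorithm \ref{alg:main} uses at most $N$ queries and $16nm$ tests, and so it has at most $2^{16nm}$ leaves.

\section{Proof of Proposition \ref{prop:cut}}
Lemma \ref{lem:refine} uses only convexity and the Lipschitz bound, so it applies with $F=f$ and $G=L$. We decide each probe by its own test $\xi\ge0$. Let $\delta=\epsilon/(8L)$ and $K_1=\{\x:\|\x\|\le R-\delta\}$.

In iteration $t$, we query the centroid $\x_t$ of $K_t$. Starting from the ball of radius $\delta/2$ around it, we apply Refine $\lceil\log_2(8LR/\epsilon)\rceil$ times. The resulting vector $\g_t$ is within $\epsilon/(8R)$ of a subgradient at a point within $\delta$ of $\x_t$. Hence
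\begin{equation}\label{eq:cut}
f(\x)\ge f(\x_t)+\g_t^\top(\x-\x_t)-\epsilon/2\qquad(\x\in\X).
\end{equation}
If $\g_t=\zero$, then $\x_t$ is $\epsilon$-optimal and we stop. Otherwise, we set $K_{t+1}=\{\x\in K_t:\g_t^\top(\x-\x_t)\le0\}$, which has at most a fraction $1-1/e$ of the volume of $K_t$ \citep{Grunbaum60}.

Shrinking $K_1$ by the factor $\epsilon/(8LR)$ toward a minimizer of $f$ over $K_1$ gives a set of $\epsilon/2$-optimal points. By comparing volumes, one of these points is removed within $O(n\log(LR/\epsilon))$ iterations. In that iteration, \eqref{eq:cut} shows that $\x_t$ is $\epsilon$-optimal. Each iteration uses $O(n\log(LR/\epsilon))$ queries and tests, and each query point is determined by its node.

\section{Proof of Theorem \ref{thm:delay}}
The player repeats the current query of the program until it knows its value $y$. Suppose that this query is first made in round $t_0$. By induction, the player knows the multiset $A$ of the $t_0-1$ values requested in earlier rounds, whether or not they have all arrived. It waits until the multiset $A'$ of all values received so far has at least $t_0$ elements. This happens no later than the end of round $t_0+d-1$.

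Every number other than $y$ occurs in $A'$ at most as often as in $A$. Since $|A'|>|A|$, the value $y$ is the unique number that occurs more often in $A'$ than in $A$. So the player recovers $y$ and continues the program, having spent at most $d$ rounds on this query. The rounds in which it moves on depend only on the numbers of arrivals, and hence only on the delay sequence. For a fixed delay sequence, its queries are therefore those of the program, each repeated a fixed number of times.

\end{document}
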